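# A sharp threshold for the moments of the filtered spectral form factor in large-$q$ SYK

Claude

*Autonomous unpublished manuscript*

**Abstract**

On the ramp, the spectral form factor of a chaotic system is expected to fluctuate like the modulus square of a Gaussian variable. We determine how many moments of this Gaussian the SYK model reproduces. We take interaction order $N^{1/2+\alpha}\le q\le N^{1-\alpha}$, times between a power of $N$ and a stretched exponential, and a smooth filter supported at positive energies in the bulk. With $M=\binom Nq$ couplings, the $k$th moment is asymptotically Gaussian for all $k\le M^{1/2-\epsilon}$. For $k\ge M^{1/2+\epsilon}$ it is as large as the Hilbert space dimension allows, to leading exponential order. The lower bound comes from rare Hamiltonians with exponentially many scar states, and it holds although the filter removes the spectral edges. In a $q$-local spin model with $M^{1+o(1)}$ couplings, in the same regime, the blow-up occurs already for $k\ge M^\epsilon$. The number of couplings therefore does not by itself set the threshold. For SYK with one time point and any fixed even $q\ge4$, we prove that the moments are asymptotically Gaussian if and only if $k=o(N^{q/2-1})$.

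## 1 Introduction

Random matrix universality concerns fluctuations as well as averages. It predicts that the spectral form factor $|Z(iT)|^2$, where $Z(iT)=\mathrm{Tr}\,e^{-iTH}$, follows a linear ramp on average. It also predicts that $Z(iT)$ behaves on the ramp as a complex Gaussian, so that
$$\langle|Z(iT)|^{2k}\rangle\approx k!\,\langle|Z(iT)|^2\rangle^k.\tag{1.1}$$
In gravity, $k!$ counts the ways of joining $2k$ boundaries in pairs by the double cones of [1]. Since $Z$ is bounded, (1.1) must fail for large $k$. The order at which it fails measures how well a system imitates a random matrix, and how far pairwise wormholes describe it.

We study this question in the Sachdev–Ye–Kitaev (SYK) model. For even $N$ and $q$, let
$$H=\frac1{\sqrt M}\sum_{|I|=q}J_I\Psi_I,\qquad \Psi_I=i^{q/2}\psi_{i_1}\cdots\psi_{i_q},\qquad\{\psi_i,\psi_j\}=2\delta_{ij}.\tag{1.2}$$
The $M=\binom Nq$ couplings $J_I$ are independent standard Gaussians, and the Hilbert space has dimension $L=2^{N/2}$.

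Legramandi and Talwar [2] expanded around the pairing saddle points and found a relative correction to (1.1) growing as $k^2$. They concluded that Gaussianity ends at $k\sim N^{q/2-1}$, which is $\sqrt M/N$ up to a $q$-dependent constant. They traced this correction to the spectral edges and argued that an energy filter suppresses it, leaving other corrections open. They also suggested that the number of random couplings governs the breakdown in other models. The first term of an expansion cannot decide these questions. All connected diagrams with up to $2k$ boundaries contribute, and atypical Hamiltonians may take over, as anticipated in [3].

We work with the filtered, or microcanonical, trace [1, 4]
$$Y=\mathrm{Tr}\big[f(H)e^{-iTH}\big].\tag{1.3}$$
For $\sqrt N\ll q\ll N$ the limiting density of states is the semicircle on $[-2,2]$ [5]. We fix a real nonzero filter $f$, compactly supported in $(0,2)$, with $\sup|f^{(j)}|\le C^{j+1}j!^2$ for all $j$. The usual bump function is an example. We also fix $0<\alpha<1/4$ and $0<\epsilon<1/2$, and assume
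$$N^{1/2+\alpha}\le q\le N^{1-\alpha},\qquad N^{15}\le T\le\exp\big(N^{\alpha\epsilon/30}\big).\tag{1.4}$$

**Theorem 1.** *Under these assumptions the following hold as $N\to\infty$, uniformly in $q$, $T$ and $k$.*

*(i) For $1\le k\le M^{1/2-\epsilon}$,*
$$\langle|Y|^{2k}\rangle=(1+o(1))\,k!\,\langle|Y|^2\rangle^k,\qquad\langle|Y|^2\rangle=(1+o(1))\,s_q\frac T\pi\int f^2\,dE,\tag{1.5}$$
*where $s_q=2$ for $q=0$ mod $4$ and $s_q=1$ for $q=2$ mod $4$.*

*(ii) For $k\ge M^{1/2+\epsilon}$, we have $\langle|Y|^{2k}\rangle^{1/2k}=L^{1-o(1)}$.*

The slope of the ramp is the one predicted in [1], and we derive it because it normalises the moments. The main content is the dependence on $k$. Up to a factor $M^{\pm\epsilon}$, there is nothing between Gaussian behaviour and saturation of the trivial bound $|Y|\le CL$. The transition has the exponent $1/2$ suggested by [2], even though the edges have been filtered out.

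To test the role of the number of couplings, consider the spin model of [6]. Here the $\Psi_I$ are replaced by the Pauli strings of weight $q$ on $N/2$ qubits, and $H$ is normalised by their number $3^q\binom{N/2}q=M^{1+o(1)}$.

**Theorem 2.** *For the spin model, with the same filter and under (1.4), $\langle|Y|^{2k}\rangle^{1/2k}=L^{1-o(1)}$ for all $k\ge M^\epsilon$.*

The long Gaussian range in SYK thus depends on Fermi statistics. A related difference between fermions and spins, measured by the commutation index, was used in [7] to study glassiness.

At fixed $q$ we treat SYK with one time point [3]. Its partition function is the Grassmann integral $z=\int d^N\psi\,\exp(\sum_IJ_I\psi_{i_1}\cdots\psi_{i_q})$, where $q$ divides $N$. Put $R_k=\langle z^{2k}\rangle/[(2k-1)!!\,\langle z^2\rangle^k]$.

**Theorem 3.** *For each even $q\ge4$ there are $c,C>0$ such that*
$$\frac{ck^2}{N^{q-2}}\le\log R_k\le\frac{Ck^2}{N^{q-2}},\qquad2\le k\le cN^{q/2-1}.\tag{1.6}$$
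*Moreover, $R_k\to1$ if and only if $k=o(N^{q/2-1})$.*

This proves the threshold estimated in [2, 3] from the leading correction at fixed $k$. Fixed moments of closely related quantities are studied in [8].

The SYK ramp has been derived at a physical level of rigour from collective fields [1], a sigma model [9] and chord diagrams [10], and multi-trace correlators were analysed in [11]. Rigorous results include central limit theorems on the global scale [5] and control of the form factor for $q\ll\sqrt N$ up to times of order $\sqrt{\log N}$ [12]. Ramps have been proved for dual-unitary circuits [13] and in a specially constructed static model [14]. Moments of the form factor under a long time average are studied in [15]. None of these works controls moments of growing order on the SYK ramp.

Our proof uses a Chebyshev expansion in which parallel chords are grouped together, as in random matrix theory [16, 17]. Long families of chords are diagonal in the Majorana string modes of [9], and they glue traces together exactly. The main new estimate concerns the chords that remain. Their sum over labels is a coefficient of a product of Pfaffians, and a determinant inequality bounds it by $M^{-1/2+O(\epsilon)}$ for each link between glued traces. A link can be placed in about $k$ ways, which explains the threshold.

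In section 2 we prove Theorem 3, where this mechanism appears in its simplest form. Section 3 proves Theorem 1(i). Section 4 proves Theorem 1(ii) and Theorem 2, and section 5 discusses what remains open. Two appendices contain the estimates on crossings and on the filter. Throughout, $N$ is large, $\|X\|_p=\langle|X|^p\rangle^{1/p}$, and $c,C$ are positive constants depending only on fixed parameters.

## 2 SYK with one time point

In this section $q\ge4$ is fixed. We write $n=N/q$, $\nu=q/2-1$ and $\sigma^2=\langle z^2\rangle=N!/(q!^nn!)$.

### 2.1 Connected contributions

The odd moments of $z$ vanish. For even $m$, group the Wick contractions in $\langle z^m\rangle$ according to the number $\mu_{ab}$ of contractions between replicas $a$ and $b$. These numbers define a multigraph with $\sum_b\mu_{ab}=n$.

Put $G_{ab}=\sum_i\psi_i^a\psi_i^b$. Averaging over the couplings produces $\exp(\pm\sum_{a<b}G_{ab}^q/q!)$, and the Grassmann integral of $\exp(\sum_{a<b}\Sigma_{ab}G_{ab})$ is $\pm\mathrm{Pf}(\Sigma)^N$. The multigraph therefore contributes
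$$W(\mu)=\pm\prod_{a<b}\frac{(q\mu_{ab})!}{q!^{\mu_{ab}}\mu_{ab}!}\times\Big[\prod_{a<b}\Sigma_{ab}^{q\mu_{ab}}\Big]\mathrm{Pf}(\Sigma)^N,\tag{2.1}$$
where square brackets extract a coefficient. The cumulant $\kappa_m$ of $z$ is the sum over connected multigraphs.

Apply Cauchy's estimate on the torus $|\Sigma_{ab}|^2=\mu_{ab}/n$. Every row of $\Sigma$ is then a unit vector, so $|\mathrm{Pf}\,\Sigma|\le1$ by Hadamard's inequality. Stirling's formula and $\sum_{a<b}\mu_{ab}=mn/2$ give
$$\frac{|W(\mu)|}{\sigma^m}\le C^m\prod_{a<b:\ \mu_{ab}>0}C\Big(\frac{\mu_{ab}}n\Big)^{\nu\mu_{ab}}.\tag{2.2}$$

Call an edge heavy if $\mu_{ab}>n/2$, and light if $0<\mu_{ab}\le n/2$. The heavy edges form a matching, so they divide the replicas into $m'\ge m/2$ clusters of size one or two. In a connected multigraph with $m\ge4$, at least two light edges leave each cluster. The number $h$ of light edges is therefore at least $m'$. The light multiplicities determine the heavy ones, and summing over the multiplicity of one light edge gives $\sum_{1\le\mu\le n/2}(\mu/n)^{\nu\mu}\le Cn^{-\nu}$.

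There are at most $m!\,2^m/m'!$ partitions into $m'$ clusters, and at most $(2m')^{2h}/h!$ sets of light edges. Using $x^j/j!\le e^x$ twice,
$$\frac{m!\,2^m}{m'!}\,\frac{m'^{\,2h}}{h!}\le m!\,C^m\,m^{(h-m')_+}.\tag{2.3}$$
For $4\le m\le cn^\nu$ we conclude that
$$\frac{|\kappa_m|}{\sigma^m}\le m!\,C^m\sum_{m'\ge m/2}\ \sum_{h\ge m'}m^{h-m'}(Cn^{-\nu})^h\le m!\,(Cn^{-\nu})^{m/2}.\tag{2.4}$$

### 2.2 $\langle z^{2k}\rangle$

Write $\exp(\sum_{m=3}^{2k}\kappa_ms^m/\sigma^mm!)=\sum_jr_js^j$. The relation between moments and cumulants gives $R_k=\sum_{j\le k}r_{2j}2^jk!/(k-j)!$. Since $k!/(k-j)!\le k^j$,
$$|R_k-1|\le\exp\Big(\sum_{m=3}^{2k}\frac{|\kappa_m|}{\sigma^mm!}(2k)^{m/2}\Big)-1.\tag{2.5}$$
Together with (2.4), this proves the upper bound in (1.6).

For the lower bound, condition on the $M_1=\binom{N-1}q$ couplings that do not involve the first fermion. Then $z$ is a centred Gaussian whose variance $V$ is a homogeneous polynomial of degree $2(n-1)$ in those couplings. Hence $R_k=\langle V^k\rangle/\langle V\rangle^k$, which is nondecreasing in $k$. The length and direction of the coupling vector are independent. Applying Jensen's inequality to the direction leaves the moments of a chi-squared variable:
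$$R_k\ge\prod_{j=0}^{k-1}\prod_{i=0}^{n-2}\Big(1+\frac{2j(n-1)}{M_1+2i}\Big)\ge\exp\Big(\frac{cn^2k(k-1)}{M_1}\Big),\qquad kn\le M_1.\tag{2.6}$$
This is the lower bound in (1.6). The last assertion of Theorem 3 follows from (1.6) and monotonicity. ∎

## 3 The SYK model

We now prove Theorem 1(i). Set
$$\lambda=q^2/N,\qquad d=\lceil NT\rceil,\qquad\delta=M^{-1/2+\epsilon/10}.$$
Since $(N/q)^q\le M\le(eN/q)^q$, assumption (1.4) gives
$$\log d=o(\lambda),\qquad\lambda\le q=o(\log M),\qquad\log M=o(N).\tag{3.1}$$

### 3.1 Chord diagrams

Let $\mathcal T_n(2\cos\theta)=2\cos n\theta$. In appendix B.1 we construct uniformly bounded coefficients $a_n$ such that
$$P=\sum_{n=3}^da_n\,\mathrm{Tr}\,\mathcal T_n(H),\qquad\|Y-P\|_{2k}\le e^{-N^6}\quad\text{for }k\le M^{1/2-\epsilon},\tag{3.2}$$
and
$$\sum_{N^4<n\le d}n|a_n|^2=\frac T{2\pi}\int f^2\,dE+o(1),\qquad\sum_{N^4<n\le d}(-1)^nn|a_n|^2=o(1).\tag{3.3}$$

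Draw $m$ circles with $n_1,\dots,n_m\ge3$ numbered points. A *diagram* $D$ pairs the points by chords, with no chord joining neighbouring points. Give each chord $\gamma$ an independent uniform label $I_\gamma$ of size $q$, and place $\Psi_{I_\gamma}$ at both of its ends. Let $W(D)$ be the average over labels, denoted $\mathbb E$, of the product of the $m$ traces. Then
$$\Big\langle\prod_a\mathrm{Tr}\,\mathcal T_{n_a}(H)\Big\rangle=\sum_DW(D).\tag{3.4}$$
To see this, recall that $\mathcal T_n(x)=\sum_\pi(-1)^{|\pi|}x^{n-2|\pi|}$, where $\pi$ runs over matchings of the $n$-cycle. A chord between neighbours can be erased because $\Psi_I^2=1$. So (3.4) is Wick's theorem combined with inclusion–exclusion.

Call a chord *external* if it joins different circles. Split $P=P_\le+P_>$, where $P_\le$ contains the Hermite components of degree at most $N^4$ in the couplings. By Wick's theorem for normal ordered products [18], inserting $P_>$ on a circle restricts it to have more than $N^4$ external chords. Joint cumulants are sums over connected diagrams.

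A *gap* is a pair of neighbouring points. It is *regular* if the partners of its two points also form a gap. Cut the circles at all irregular gaps, at the gap preceding each first point, and at the partner of that gap if it is regular. The pairing maps each resulting arc monotonically onto an arc. No arc is mapped to itself, since that would require a fixed point or a chord between neighbours. We call a pair of matched arcs a *band*. If there are $b$ bands, there are $2b\ge m$ cuts, of which at least $2b-2m$ are irregular.

A word $X$ of $\ell$ letters $\Psi_I$ equals $\pm i^{\ell q/2}\psi_{S(X)}$. Here the support $S(X)$ is the symmetric difference of the labels, and $\psi_S$ is the ordered product of the fermions in $S$. In particular, reading a circle with $n$ points backwards multiplies $W$ by $(-1)^{nq/2}$.

A band of $\ell$ chords inserts a word $\Gamma$ on one arc. On the other it inserts $\Gamma^\dagger$ or $\Gamma$, and we call it untwisted or twisted accordingly. By Fourier inversion,
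$$\Pr[S(\Gamma)=S]=2^{-N}\sum_{R\subset[N]}\chi(R)^\ell(-1)^{|R\cap S|},\qquad\chi(R)=\mathbb E(-1)^{|R\cap I|}.\tag{3.5}$$
We have $\chi(\emptyset)=\chi([N])=1$. For any other $R$, pick $i\in R$ and $j\notin R$. Exchanging $i$ and $j$ cancels the labels that contain exactly one of them, so
$$|\chi(R)|\le1-q/N.\tag{3.6}$$
Call a band *long* if $\ell\ge N^2$. In that case $\sum_R|\chi(R)|^\ell\le3$.

### 3.2 Gluing traces

Write $\mathrm{tr}=L^{-1}\mathrm{Tr}$. For any words $X,X'$, equation (3.5) gives the exact identity
$$\mathbb E_\Gamma\,\mathrm{Tr}[\Gamma X]\,\mathrm{Tr}[\Gamma^\dagger X']=\mathrm{tr}[XX']\sum_R\chi(R)^\ell(-1)^{|R\cap S(X')|}.\tag{3.7}$$
The last sign factorises over the letters of $X'$.

Join two circles of $D$ if they share a long band. A minimal set of these edges covering all non-isolated circles is a union of disjoint stars. Fix such a set, and call its stars and the isolated circles *clusters*. Let $m'$ be their number. A cluster has at most $d+1$ circles, and so at most $2d^2$ points. The *cluster graph* is the simple graph that joins two clusters when some chord does. Let $h$ be its number of edges.

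For each leaf of a star, choose a long band to the centre, reverse the leaf if the band is twisted, and apply (3.7). A cluster of $j$ circles becomes $L^{2-j}$ times a single normalised trace. Thus
$$|W(D)|\le3^mL^{2m'-m}\max|w|,\qquad w=\mathbb E\prod_\gamma(-1)^{|R_\gamma\cap I_\gamma|}\prod_{j=1}^{m'}\mathrm{tr}\,X_j.\tag{3.8}$$
Here $X_j$ is the word of the $j$th cluster, $\gamma$ runs over the remaining chords, and the maximum is over sets $R_\gamma\subset[N]$.

Place the words one after another on a single circle, and write $\gamma\times\gamma'$ when two chords cross there. Since $\Psi_I\Psi_{I'}=(-1)^{|I\cap I'|}\Psi_{I'}\Psi_I$,
$$\prod_j\mathrm{tr}\,X_j=\prod_{\gamma\times\gamma'}(-1)^{|I_\gamma\cap I_{\gamma'}|}\prod_j\mathbf 1[S(X_j)=\emptyset].\tag{3.9}$$

**Lemma 4.** *Let $D$ have $m$ circles with at most $d$ points each. For all sets $R_\gamma$:*

*(a) $|w|\le e^{-\lambda(b/9-m)}$. Also, any average of the form $w$ with a crossing satisfies $|w|\le e^{-\lambda}$.*

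*(b) $|w|\le\delta^h$.*

*(c) $|w|\le\delta^{2h}$ if the cluster graph is a tree.*

*Proof.* Part (a) is proved in appendix A. For (b) and (c), select one chord for each edge of the cluster graph and fix all other labels.

In a tree, add up the constraints $S(X_j)=\emptyset$ on one side of an edge. This determines the label of the selected chord on that edge. Hence $|w|\le M^{-h}\le\delta^{2h}$, which is (c).

For (b), let $O_i$ be the set of words in which $\psi_i$ occurs an odd number of times among the fixed chords. Its size is even. The conditional average vanishes unless
$$\sum_i|O_i|\le2qh.\tag{3.10}$$
For a set $A$ of selected chords, let $\mathrm{cr}(A)$ be its number of crossings, and let $\partial A$ be the set of words containing an odd number of its ends. By (3.9) the summand factorises over the $N$ fermions, and the conditional average is
$$\pm M^{-h}\Big[\prod_\gamma x_\gamma^q\Big]\prod_{i=1}^Np_i(x),\qquad p_i(x)=\sum_{A:\ \partial A=O_i}(-1)^{\mathrm{cr}(A)}\prod_{\gamma\in A}(\pm x_\gamma).\tag{3.11}$$
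The signs in $p_i$ depend on $i$ and $\gamma$ but not on $A$.

Suppose first that $O_i$ is empty. Define two antisymmetric matrices indexed by the ends of the selected chords. Put $\Sigma_{uv}=\pm x_\gamma$ if $u<v$ are the ends of $\gamma$, and $K_{uv}=\mathrm{sgn}(v-u)$ if $u,v$ lie in the same word. The remaining entries are zero. A principal Pfaffian $\mathrm{Pf}\,K_V$ equals one if $V$ meets every word evenly, and zero otherwise. The standard formula for the overlap of two fermionic Gaussian states then gives
$$p_i^2=\Big(\sum_V\mathrm{Pf}\,\Sigma_V\,\mathrm{Pf}\,K_V\Big)^2=\det(1-\Sigma K).\tag{3.12}$$

Selected chords join different words, so $\mathrm{Tr}\,\Sigma K=0$. Write $K=|K|^{1/2}U|K|^{1/2}$ with $U$ unitary. The inequality $|\det(1+Z)|\le\exp(\mathrm{Re\,Tr}\,Z+\frac12\|Z\|_{\rm HS}^2)$ yields
$$|p_i|\le\exp\Big(\tfrac14\big\||K|^{1/2}\Sigma|K|^{1/2}\big\|_{\rm HS}^2\Big).\tag{3.13}$$
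A block of $K$ of size $s$ has plane wave eigenvectors and eigenvalues $i\cot\frac{\pi(2j-1)}{2s}$. The diagonal entries of its absolute value are the mean modulus of these eigenvalues, which is at most $2+\log s\le\Lambda$, where $\Lambda=2+3\log d$. Each chord therefore contributes a rank one matrix of norm at most $\Lambda|x_\gamma|$ to each of two off-diagonal blocks in (3.13). Different selected chords occupy different blocks, so their contributions add in squares.

If $O_i$ is not empty, add a point at the start of each word in $O_i$. Pair these points by auxiliary chords with variables $y$. Up to signs of the $x_\gamma$ and an overall sign, $p_i$ is the coefficient of $\prod y$ in the polynomial for the enlarged diagram with empty $O_i$. Each block now contains at most two chords, so (3.13) bounds that polynomial by $\exp(\Lambda^2\sum|x|^2+\Lambda^2\sum|y|^2)$. Cauchy's estimate at $|y|=1/\Lambda$ gives, in all cases,
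$$|p_i(x)|\le(e\Lambda)^{|O_i|/2}\exp\Big(\Lambda^2\sum_\gamma|x_\gamma|^2\Big).$$
Finally, apply Cauchy's estimate to (3.11) at $|x_\gamma|^2=q/(N\Lambda^2)$, and use (3.10):
$$|w|\le\big[M^{-1}(N/q)^{q/2}(e\Lambda)^{2q}\big]^h\le\big[M^{-1/2}(e\Lambda)^{2q}\big]^h.\tag{3.14}$$
By (1.4), $(e\Lambda)^2\le N^{\alpha\epsilon/10}$ and $M\ge N^{\alpha q}$. This proves (b). ∎

### 3.3 The spectral form factor

There are at most $d^{Cb}$ diagrams with $b$ bands on two circles of at most $d$ points. By Lemma 4(a) and (3.1),
$$\sum_{D:\ b>b_0}|W(D)|\le e^{CN-\lambda b_0/10},\qquad b_0\ge0.\tag{3.15}$$
Diagrams with few external chords can be exponentially large individually, but the filter makes them cancel. In appendix B.2 we deduce from (3.15) that
$$\langle|P_\le|^2\rangle\le e^{-N^6},\qquad|\langle P^2\rangle|\le e^{-N^6}.\tag{3.16}$$
Hypercontractivity [18], applied to real and imaginary parts, gives $\|P_\le\|_{2k}\le2(2k)^{N^4/2}\|P_\le\|_2$. Using (3.2) and the orthogonality of Hermite components, we get
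$$\|Y-P_>\|_{2k}\le e^{-N^5}\quad\text{for }k\le M^{1/2-\epsilon},\qquad|\langle P_>^2\rangle|\le2e^{-N^6}.\tag{3.17}$$

We next compute $\langle|P_>|^2\rangle$. By (3.15) we may discard diagrams with $b>N^2$. The others have more than $N^4$ external chords, and hence a long external band. Reverse one circle if needed to untwist this band. Extend it, ignoring cuts, to a maximal family of parallel chords, and apply (3.7) to that family.

If $XX'$ is empty, the diagram is a *ladder*. Otherwise $XX'$ has a crossing. Indeed, a nonempty noncrossing pairing of a circle has at least two gaps spanned by a chord. Such gaps cannot be interior to $X$ or $X'$. Both words would then be nonempty, and a chord across a junction would extend the family.

A diagram that is not a ladder thus obeys both bounds in Lemma 4(a), the first applied to the original band. So $|W|\le9e^{-\lambda\max(1,\,b/9-2)}\le9e^{-\lambda b/27}$, and these diagrams sum to $o(1)$.

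For each $n$ there are $n$ untwisted ladders, of weight $\sum_R\chi(R)^n=2+O(2^Ne^{-qn/N})$. There are also $n$ twisted ladders, with an extra factor $(-1)^{nq/2}$. By (3.3),
$$\langle|P_>|^2\rangle=\sum_{N^4<n\le d}2n|a_n|^2\big(1+(-1)^{nq/2}\big)+o(1)=s_q\frac T\pi\int f^2\,dE+o(1).\tag{3.18}$$
With (3.17), this is the second formula in (1.5).

### 3.4 General $k$

Let $\kappa$ be a joint cumulant of $m$ variables, each equal to $P_>$ or $\overline{P_>}$, with $3\le m\le2M^{1/2-\epsilon}$. Then $|\kappa|\le C^m\sum_D|W(D)|$. The sum is over connected diagrams with more than $N^4$ external chords at every circle.

An isolated circle has no long external band, so it carries more than $N^2$ arcs. The number of isolated circles is at least $2m'-m$. Hence $2m'-m\le2b/N^2$, and
$$L^{2m'-m}\le2^bL^{-t},\qquad t=|2m'-m|.$$
We claim that
$$L^{-t}|w|\le\delta^{\,m/2+(h-m')_+}.\tag{3.19}$$
Note that $L^{-1}\le\delta^2$ by (3.1). If $h\ge m'$, the claim follows from Lemma 4(b) and $m/2\le m'+t/2$. Otherwise the cluster graph is a tree, and Lemma 4(c) gives the exponent $2(m'-1)+2t$. This is at least $m'+t/2$ unless $m'=1$ and $t=0$, which would mean $m=2$.

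Take the geometric mean of (3.19) and Lemma 4(a), with weights $1-\epsilon/2$ and $\epsilon/2$. Writing $\delta_1=\delta^{1-\epsilon/2}\le M^{-1/2+7\epsilon/20}$, we obtain
$$|W(D)|\le(3e^\lambda)^m\,\big(2e^{-\epsilon\lambda/18}\big)^b\,\delta_1^{\,m/2+(h-m')_+}.\tag{3.20}$$

Now count the diagrams with given $m'$, $h$ and $b$. The choices of the clusters and the cluster graph are bounded by (2.3). The numbers and lengths of the arcs can be chosen in at most $d^{Cb}$ ways. The partner of an arc lies in the same cluster or a neighbouring one. A cluster has at most $2d^2$ points, and so at most $2d^2$ neighbours. Each arc therefore has at most $d^C$ choices of partner and orientation. The total count is at most
$$m!\,C^m\,m^{(h-m')_+}\,d^{Cb}.\tag{3.21}$$

Multiply (3.20) by (3.21). The sum over $b$ converges because $\log d=o(\lambda)$, and the sum over $h$ converges because $m\delta_1=o(1)$. Since $e^\lambda=M^{o(1)}$,
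$$|\kappa|\le m!\,\Delta^{m/2},\qquad\Delta=M^{-1/2+\epsilon/2}.\tag{3.22}$$

Let $X=P_>/\|P_>\|_2$. It has mean zero, and $\|P_>\|_2\ge1$ by (3.18). By (3.17) and (3.22), the cumulant generating series of $(X,\bar X)$ up to order $2k$ is $uv+\mathcal R(u,v)$, where $\mathcal R$ is dominated coefficientwise by $\sum_{m\ge2}\Delta^{m/2}(u+v)^m$. Write $e^{\mathcal R}=\sum r_{ij}u^iv^j$. Then $\langle|X|^{2k}\rangle/k!=\sum_{j\le k}r_{jj}\,k!/(k-j)!$, and so
$$\Big|\frac{\langle|X|^{2k}\rangle}{k!}-1\Big|\le\exp\Big(\sum_{m\ge2}(4k\Delta)^{m/2}\Big)-1=O(M^{-\epsilon/2}).\tag{3.23}$$
By (3.17), replacing $P_>$ with $Y$ changes the moment ratio by a factor $1+O(ke^{-N^5})$. This proves Theorem 1(i). ∎

For $q=2$ mod $4$ the spectrum is symmetric, and the even filter $f(E)+f(-E)$ gives the real variable $Y+\bar Y$. Inserting (3.22) in (2.5) gives the factor $(2k-1)!!$ predicted for this case in [2], over the same range of $k$.

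## 4 Large $k$ from scars

We prove Theorem 1(ii) and Theorem 2 together. We shift the couplings so that an exponentially large subspace almost decouples, at a single energy in the support of $f$. We then compare the gain in $|Y|$ with the Gaussian cost of the shift.

### 4.1 A nearly degenerate subspace

For SYK put $Z_j=i\psi_{2j-1}\psi_{2j}$ and $r=q/2$. For spins let $Z_j$ be the Pauli matrix on qubit $j$ and $r=q$. In both cases, a product of $r$ distinct $Z_j$ is one of the interaction terms. Each interaction term flips at most $q$ of the $Z_j$ and preserves the rest.

Fix $0<\eta<1/10$ and let $s=\lfloor\eta N\rfloor$. Choose disjoint sets of qubits $G_1,G_2,G_3$ of sizes $s,s+1,s$, with union $G$. Let $\mathsf e_j(G')$ be the average of all products of $j$ distinct $Z$'s in a set $G'$. Define
$$A=\big(\mathsf e_1(G_1)-\mathsf e_1(G_2)\big)\,\mathsf e_{r-1}(G_3),\qquad B=\mathsf e_r(G).\tag{4.1}$$
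Adding real multiples of $A$ and $B$ to $H$ amounts to a shift of the couplings.

Let $V$ be the eigenspace $B=1$, with projector $\Pi$. All $Z_j$ in $G$ are equal on $V$. Therefore
$$A\Pi=0,\qquad\dim V\ge2^{-3s-1}L,\qquad1-B\ge N^{-1}(1-\Pi),\tag{4.2}$$
where the last bound follows from the exchange argument used for (3.6).

Call an interaction term *active* if it flips a qubit in $G_1\cup G_2$. We claim that an active term maps $V$ into the spectral subspace
$$|A|\ge2^{-q}N^{-2}.\tag{4.3}$$
Suppose it flips $t_i\le q$ qubits of $G_i$. The first factor of $A$ has modulus $2|t_1/s-t_2/(s+1)|$. This is at least $N^{-2}$, because $s$ and $s+1$ are coprime and $q<s$. For the second factor we may assume that the initial spins are up. We use the identity
$$(s-j)\,\mathsf e_{j+1}=(s-2t_3)\,\mathsf e_j-j\,\mathsf e_{j-1}.$$
Since $q=o(s)$, induction gives $\mathsf e_{j+1}\ge\mathsf e_j/2>0$ for $j<r$. This proves (4.3).

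The fraction of inactive terms is at most $e^{-\eta q}$. To see this, choose the sites of a term independently with mean total $q$. Each qubit is then flipped independently with probability at least $q/N$. Conditioning the total to equal $q$ costs at most a factor $N+1$.

Split $H=H_{\rm act}+H_{\rm in}$ accordingly. We use the matrix Gaussian series bound [19], valid for Hermitian $L\times L$ matrices $O_i$:
$$\Big\langle\Big\|\sum_iJ_iO_i\Big\|\Big\rangle\le\Big(2\log(2L)\,\Big\|\sum_iO_i^2\Big\|\Big)^{1/2}.\tag{4.4}$$
It shows that $\|H_{\rm act}\|\le N$ and $\|H_{\rm in}\|\le Ne^{-\eta q/2}$ with probability at least $1/2$. We work on this event.

Put $H_0=H+4^qA$ and $Q=4^{-q}A^{-1}H_{\rm act}\Pi$. By (4.3), $Q$ is well defined, its range is orthogonal to $V$, and $\|Q\|\le N^32^{-q}$. Moreover,
$$H_0(\Pi-Q)=H_{\rm in}\Pi-HQ.$$
The orthogonal projector $\Pi'$ onto $(\Pi-Q)V$ therefore has rank $\dim V$ and satisfies
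$$\|\Pi'-\Pi\|+\|H_0\Pi'\|\le e^{-cq}.\tag{4.5}$$

### 4.2 Isolating its contribution

We must exclude cancellation between this subspace and the rest of the spectrum. For this we give its energy a small imaginary part. For $\mathrm{Im}\,\zeta\ge0$, let
$$\mathcal L(\zeta)=-i\big(H_0+\zeta(B-1)\big).$$
Its Hermitian part is $(\mathrm{Im}\,\zeta)(B-1)\le0$, so $e^{t\mathcal L}$ is a contraction for $t\ge0$. The same holds for $\mathcal L'=(1-\Pi')\mathcal L(1-\Pi')$.

Choose $E_0$ with $f(E_0)\ne0$, and set $\zeta_0=E_0+iN^{-5}$. At $\zeta_0$, equation (4.5) bounds the trace norm of $\mathcal L-\mathcal L'$ by $Ce^{-cq}\dim V$. By (4.2), the Hermitian part of $\mathcal L'$ is at most $-N^{-6}/2$ on the range of $1-\Pi'$. Duhamel's formula gives, uniformly for $T/2\le t\le2T$,
$$\mathrm{Tr}\,e^{t\mathcal L(\zeta_0)}=\big(1+O(Te^{-cq})\big)\dim V+O\big(Le^{-T/(4N^6)}\big)=(1+o(1))\dim V.\tag{4.6}$$

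Write $f(E)=\int\hat f(t)e^{-itE}dt$. Our assumption on $f$ implies $|\hat f(t)|\le Ce^{-c\sqrt{|t|}}$. With $\tau=N^3$, define the entire function
$$F(\zeta)=\int_{-\tau}^\tau\hat f(t)\,e^{i(\tau-t)\zeta}\,\mathrm{Tr}\,e^{(T+t)\mathcal L(\zeta)}\,dt.\tag{4.7}$$
It is bounded by $CL$ in the upper half plane. By (4.6), $|F(\zeta_0)|=(|f(E_0)|+o(1))\dim V$. For real $x$ we have $|F(x)|=|Y[H_0+xB]|+o(1)$, where the brackets indicate the Hamiltonian used in (1.3).

By subharmonicity, $\log|F(\zeta_0)|$ is at most the Poisson average of $\log|F(x)|$. The region $|x-E_0|>1$ has Poisson mass at most $N^{-5}$, so it contributes at most $o(1)$. Let $\varpi$ be the Poisson measure restricted to $|x-E_0|\le1$ and normalised. Jensen's inequality gives $\int|F|\,d\varpi\ge c\dim V$.

The measure $\varpi$ does not depend on $H$. Averaging over the couplings, we find a deterministic $x\in[-1,3]$ with
$$\big\langle\,|Y[H+4^qA+xB]|\,\big\rangle\ge c\dim V\ge cL^{1-6\eta}.\tag{4.8}$$

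### 4.3 The cost of the shift

Let $v$ be the shift of the coupling vector in (4.8). The shifted Gaussian measure has density $e^{J\cdot v-|v|^2/2}$. Hölder's inequality therefore bounds the left side of (4.8) by
$$\|Y\|_{2k}\exp\Big(\frac{|v|^2}{2(2k-1)}\Big).\tag{4.9}$$
The interaction terms are orthonormal for $\mathrm{tr}$. So $|v|^2$ is their number multiplied by
$$\mathrm{tr}\big[(4^qA+xB)^2\big]\le C\,16^q\binom s{r-1}^{-1}\le NC^q(q/N)^r.$$
In both models the number of terms is at most $C^q(N/q)^q$. Hence
$$|v|^2\le NC^q(N/q)^{q-r}\le\begin{cases}M^{1/2+o(1)}&\text{for SYK},\\ M^{o(1)}&\text{for spins}.\end{cases}\tag{4.10}$$
In the stated ranges of $k$, the exponential in (4.9) is bounded, and $\|Y\|_{2k}\ge cL^{1-6\eta}$. Since $\eta$ is arbitrary and $|Y|\le CL$, Theorem 1(ii) and Theorem 2 follow. ∎

## 5 Discussion

In the regime (1.4), pairwise connected diagrams account for the moments of the filtered form factor up to order $M^{1/2-\epsilon}$, and the exponent is optimal. The two halves of the proof meet for a reason. By (B.3) below, a shift of the couplings that changes $H$ by order one in operator norm has squared length at least $M^{1/2-o(1)}$. The commuting terms used in section 4 attain this cost. For spins the commuting terms form a much larger fraction of all terms, and the cost is only $M^{o(1)}$. This suggests that the inverse commutation index of [7] limits the Gaussian range more generally.

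Our results do not cover the full SYK model at fixed $q$ or in the double scaled limit, where crossings are no longer rare. They also do not cover the unfiltered form factor, the sparse model, or times close to the Heisenberg time. The precision $M^{\pm\epsilon}$ is too coarse to resolve the factor of $N$ in the estimate $\sqrt M/N$ of [2], which we have established only with one time point. Lemma 4(b) does not rely on the suppression of crossings, so it may be useful at smaller $q$.

## A Details on crossings

Here we prove Lemma 4(a). Let $\mathsf B$ be the matrix over $\mathbb F_2$ that records which chords cross in (3.9). Let $\rho$ be the largest size of an invertible submatrix $\mathsf B_0=\mathsf B[E_1,E_2]$ whose row set $E_1$ and column set $E_2$ are disjoint. If there is a crossing, then $\rho\ge1$. It suffices to show that
$$|w|\le e^{-\lambda\rho},\qquad\rho\ge b/9-m.\tag{A.1}$$

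### A.1 Cancellation

Each indicator in (3.9) is the uniform average over $R$ of $(-1)^{|R\cap S(X_j)|}$, so it can be absorbed into the signs in $w$. Fix the labels outside $E_1\cup E_2$. What remains is the average of
$$F_1F_2\prod_{\gamma\in E_1,\ \gamma'\in E_2}(-1)^{\mathsf B_{\gamma\gamma'}|I_\gamma\cap I_{\gamma'}|},$$
where $|F_i|\le1$ and $F_i$ depends only on the labels in $E_i$.

Replace each label by a random set containing each fermion independently with probability $p=q/N$. Absorb the condition $|I_\gamma|=q$ into $F_1$ and $F_2$. Since $q$ is the most likely size, this costs at most $(N+1)^{2\rho}$.

Two applications of Cauchy–Schwarz remove $F_1$ and $F_2$, and the result factorises over fermions:
$$|w|\le(N+1)^{2\rho}\beta^{N/4},\qquad\beta=\mathbb E(-1)^{x\cdot\mathsf B_0y}=\sum_y\Pr[y]\,(1-2p')^{|\mathsf B_0y|}.$$
Here $x,y\in\mathbb F_2^\rho$ have independent entries of mean $p'=2p(1-p)$. Both $\Pr[y]$ and $(1-2p')^{|y|}$ decrease with $|y|$, and $\mathsf B_0$ is a bijection. By the rearrangement inequality, $\beta$ is at most its value for the identity matrix, which is $(1-2p'^2)^\rho$. Since $Np'^2/2=(2+o(1))\lambda$ and $\log N=o(\lambda)$, the first bound in (A.1) follows.

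### A.2 The rank

For distinct $\gamma,\gamma'\notin E_1\cup E_2$, maximality of $\rho$ forces
$$\mathsf B_{\gamma\gamma'}=\mathsf B[\gamma,E_2]\,\mathsf B_0^{-1}\,\mathsf B[E_1,\gamma'].$$
Redefine the diagonal entries outside $E_1\cup E_2$ by the same formula. Deleting the rows $E_2$ and the columns $E_1$ now leaves a matrix of rank $\rho$. Hence $\mathrm{rank}\,\mathsf B\le3\rho$.

Let $n$ be the number of chords. Attach a ribbon to a disc for each chord, with a half twist if $\mathsf B_{\gamma\gamma}=1$. Then $\mathsf B$ is the mod 2 intersection form of this surface, and the number of boundary components is $n+1-\mathrm{rank}\,\mathsf B$ [20]. Each of the $2n$ gaps lies on exactly one component.

The circle in (3.9) is made of at most $2m$ intervals of the original circles, so it has at most $2m$ new gaps. At most $4m$ irregular gaps of $D$ were lost in gluing and concatenating, so at least $2b-6m$ survive. If $n=0$, this already gives $b\le3m$, and there is nothing to prove.

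A boundary component with a single gap comes from a chord between neighbours, so that gap is new. On a component with exactly two gaps, the gaps are partners. If one is a surviving irregular gap, the other must be new. It follows that at least $2b-8m$ gaps lie on components with three or more gaps.

Count the components by giving each gap the reciprocal of the number of gaps on its component. This yields
$$n+1-\mathrm{rank}\,\mathsf B\le n+\tfrac12(2m)-\tfrac16(2b-8m).$$
Thus $3\rho\ge(b-7m)/3$, which proves the second bound in (A.1). ∎

## B Details on the filter

We use a standard nonstationary phase estimate. Let $\mathcal I\subset(0,\pi/2)$ be a compact interval containing the support of $f(2\cos\theta)$ in $(0,\pi)$. Suppose that $\varphi$ and $\Phi$ are analytic on a fixed complex neighbourhood of $\mathcal I$, with $|\varphi|\le C$ there. Suppose also that $\varphi$ is real with $|\varphi'|\ge c$ on $\mathcal I$. Then
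$$\Big|\int_{\mathcal I}f(2\cos\theta)\,\Phi(\theta)\,e^{is\varphi(\theta)}d\theta\Big|\le C\sup|\Phi|\,e^{-c\sqrt s},\tag{B.1}$$
with the supremum taken over the neighbourhood. To prove it, use $\varphi$ as the integration variable. This preserves derivative bounds of the form $C^{j+1}j!^2$. Then integrate by parts $\lfloor c\sqrt s\rfloor$ times.

### B.1 Polynomial approximation

Let $g(\theta)=f(2\cos\theta)e^{-2iT\cos\theta}$ on $\mathcal I$, and zero on the rest of the circle. Its Fourier coefficients are $g_n=\frac1{2\pi}\int g\,e^{-in\theta}d\theta$. By (B.1),
$$|g_n|\le Ce^{-c\sqrt{T+|n|}}\qquad\text{if }n\le cT\text{ or }n\ge3T.\tag{B.2}$$
Parseval's identity gives $\sum_nn|g_n|^2=\frac T{2\pi}\int f^2dE$. It also gives $\sum_n(-1)^nn|g_n|^2=0$, because $g(\theta)$ and $g(\theta+\pi)$ have disjoint supports.

In $f(E)e^{-iTE}=\int\hat f(t)e^{-i(T+t)E}dt$, restrict to $|t|\le T$ and replace the exponential by its Taylor polynomial of degree $d-1$. For all real $E$, the error is at most
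$$Ce^{-c\sqrt T}+C(6|E|/N)^d.$$
Write the resulting polynomial as $a_0+\sum_{n\ge1}a_n\mathcal T_n$. On $[-2,2]$ the exact function has Chebyshev coefficients $g_n+g_{-n}$. Hence $|a_n-g_n|\le Ce^{-c\sqrt T}$ for all $n\ge0$. This proves (3.3), and shows that $a_0,a_1,a_2$ are $O(e^{-c\sqrt T})$.

For (3.2) we need high moments of $\|H\|$. Take two copies of a state $\phi$ of definite parity, with mutually anticommuting fermions $\psi_i$ and $\psi_i'$. For real $x$, the operator $\prod_i(1+x\psi_i\psi_i')$ has norm $(1+x^2)^{N/2}$. Its expectation is $\sum_{|S|\text{ even}}x^{|S|}|(\phi,\psi_S\phi)|^2$. Taking $x^2=q/N$ gives
$$\frac1M\sum_I(\phi,\Psi_I\phi)^2\le\frac{(eN/q)^{q/2}}M=M^{-1/2+o(1)}.\tag{B.3}$$
Bounds of this type appear in [7, 21].

Thus $\|H\|$ is a Lipschitz function of the couplings with constant $M^{-1/4+o(1)}$. By Gaussian concentration and (4.4), its $2kd$-norm is at most $C\sqrt N$ for $k\le M^{1/2-\epsilon}$. Therefore
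$$\|Y-P\|_{2k}\le CL\big(Ne^{-c\sqrt T}+(C/\sqrt N)^d\big)\le e^{-N^6},$$
which is (3.2).

### B.2 Proof of (3.16)

We start from $\langle P^2\rangle=\sum_Da_{n_1}a_{n_2}W(D)$, summed over diagrams with two circles. By (3.15), we may discard those with $b>N^6$ and replace $a_n$ by $g_n$. We may then remove the restriction $n_1,n_2\le d$. Indeed, there are at most $n^{CN^6}$ remaining diagrams with $\max(n_1,n_2)=n$, each has $|W|\le L^2$, and (B.2) applies for $n>d\ge N^{16}$. The total error is $o(e^{-N^6})$.

The *shape* of a diagram records the arrangement of the arcs, their pairing and orientations, and $\min(\ell,3)$ for each band length $\ell$. There are at most $e^{CN^7}$ shapes. Lengths $\ell\ge3$ can be varied freely within a shape. This changes no adjacency between ends of arcs, and so preserves both the set of cuts and the absence of chords between neighbours.

Fix a shape and apply (3.5) to each band $j$. Including the sign $(-1)^{\ell q/2}$ of a twisted band, we obtain
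$$W(D)=\sum_{R_1,\dots,R_b}\omega(R)\prod_j\chi_j^{\ell_j},\qquad\chi_j=\pm\chi(R_j)\in[-1,1].\tag{B.4}$$
The coefficients $\omega$ do not depend on the lengths, and $\sum_R|\omega(R)|\le L^22^{Nb}$.

Insert the integrals defining $g_{n_1}$ and $g_{n_2}$. A band contributes $(\chi_j\xi_j)^{\ell_j}$, where $\xi_j$ is one of
$$e^{-2i\theta_1},\qquad e^{-2i\theta_2},\qquad e^{-i(\theta_1+\theta_2)}.$$
Summing over a free length gives $(\chi_j\xi_j)^3/(1-\chi_j\xi_j)$. This step is justified by multiplying $\chi_j$ by a factor that increases to one, since the series before insertion converges absolutely.

For $\theta_1,\theta_2\in\mathcal I$, each $\xi_j$ stays a fixed distance from the real axis. The product over bands is therefore analytic in $\theta_1$ and bounded by $C^b$ on a fixed neighbourhood of $\mathcal I$. By (B.1), the integral is at most $C^be^{-c\sqrt T}$. Summing over $R$ and over shapes gives $e^{CN^7-c\sqrt T}$. This is $o(e^{-N^6})$ because $T\ge N^{15}$.

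For $\langle|P_\le|^2\rangle$, the second coefficient is conjugated and there are at most $N^4$ external chords. External bands now have $\xi_j=e^{-i(\theta_1-\theta_2)}$, so we keep their lengths fixed. There are at most $2^{N^4}$ choices of these lengths. Each choice gives a factor that is analytic in $\theta_1$ and bounded by $C^{N^4}$. The other bands are summed as before, and the same estimate follows. This proves (3.16). ∎
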